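# The Pass–Memory Trade-off of Debiased Distribution Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased compression turns $n$ biased points in $\mathbb R^d$ into a small coreset whose maximum mean discrepancy (MMD) to a target is within $\varepsilon$ of the best simplex reweighting. Existing methods keep the entire input in memory. We determine how far this requirement can be relaxed. For analytic kernels, $q$ passes and $\widetilde O(\varepsilon^{-d/2q})$ stored points suffice. This exponent is optimal on long streams, already for a Gaussian target and a Gaussian Stein kernel. At the customary precision $\varepsilon=n^{-1/2}$, with a Gaussian or inverse multiquadric Stein kernel, any algorithm making at most $d/7$ passes needs $\Omega(n)$ bits, while $\lceil d/2\rceil$ passes allow $\widetilde O(\sqrt n)$ memory. For inverse multiquadric kernels and inputs that can be debiased to error $\varepsilon$, the one-pass exponent is exactly $d/4$. The obstruction is nonnegativity: with signed weights, one pass and polylogarithmic memory suffice.

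## 1 Introduction

**Table 1: Memory for debiased compression at precision $\varepsilon$.** The target is $\mathcal N(0,I_d)$, and the Stein kernel has a Gaussian or inverse multiquadric (IMQ) base. Logarithmic factors are omitted.

| Weights | Regime | Passes | Sufficient | Necessary | Source |
|---|---|---|---|---|---|
| equal, simplex | $n\ge\varepsilon^{-d/2}$ | $q$ | $\varepsilon^{-d/2q}$ | $\varepsilon^{-d/2q}$ (Gaussian), $\varepsilon^{-(d-1)/2q}$ (IMQ) | Thms. 1, 2 |
| equal, simplex | $\varepsilon=n^{-1/2}$ | $\le d/7$ | $n$ | $n$ | Cor. 1 |
| equal, simplex | $\varepsilon=n^{-1/2}$ | $\ge d/2$ | $\sqrt n$ | – | Cor. 1 |
| simplex | IMQ, $\mathrm{MMD}_{\rm OPT}\le\varepsilon$, error $\varepsilon^{1-o(1)}$ | 1 | $\varepsilon^{-d/4}$ | $\min(n,\varepsilon^{-d/4+o(1)})$ | Thm. 3 |
| constant-preserving | any | 1 | polylog | – | Prop. 1 |

Burn-in, tempering and approximate transitions all bias the output of a sampler. Li, Dwivedi and Mackey (2024) showed that such bias can be removed during compression. On any slow-growing input of size $n$, their Stein Kernel Thinning and Stein Recombination come within $\widetilde O(n^{-1/2})$ of the MMD of the best simplex reweighting. They use $\sqrt n$ equal-weighted and $\operatorname{polylog}(n)$ simplex-weighted points respectively. Their Stein Cholesky is a variant with signed weights.

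All three methods store the whole input and revisit it many times. Unbiased compression does not need to, since it runs in one pass with $\widetilde O(\sqrt n)$ memory (Shetty et al., 2022). Li et al. therefore propose combining their guarantees with the online thinning of Hawkins et al. (2022). We show that for nonnegative weights their guarantee on general inputs cannot be met online, and we quantify what each further pass buys.

Our contributions, summarized in Tab. 1, are threefold. First, we give a $q$-pass algorithm that returns coresets as small as the offline ones, up to logarithmic factors (Thm. 1). Second, we prove lower bounds against all randomized algorithms for a fixed Stein kernel (Thm. 2). These match the algorithm for a Gaussian base kernel and show that $\Theta(d)$ passes are necessary and sufficient for $\widetilde O(\sqrt n)$ memory. Third, we find the one-pass memory exponent for inputs that admit accurate debiasing (Thm. 3).

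The closest earlier work treats polytope distance and hard-margin classification with $D$-dimensional features. Following Chan and Chen (2007), Assadi et al. (2019) use $O(Dr)$ passes and $\widetilde O(D^3n^{1/r})$ space. Çekirge et al. (2025) use $O(Dr)$ passes and roughly $(\sqrt D/\varepsilon)^{3D/r}$ space. For the Stein kernels here, $D$ is polylogarithmic in $1/\varepsilon$, so these bounds call for polylogarithmically many passes, where we need a constant number. The known lower bounds (Guha and McGregor, 2008; Assadi et al., 2019; Çekirge et al., 2025) choose the feature vectors freely, whereas a fixed kernel confines them to one $d$-dimensional manifold. We know of no earlier memory lower bound for a Stein kernel.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$, and $\varepsilon$ is always sufficiently small. Constants $c,C>0$ may change between lines and may depend on $d$ and the kernel. In lower bounds they may also depend on $q$ and the failure probability.

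## 2 Streaming Debiased Compression

Let $k_{\mathbb P}$ be a kernel with mean zero under the target $\mathbb P$, and let $\varphi(x)=k_{\mathbb P}(x,\cdot)$. The inputs $x_1,\dots,x_n$ lie in the ball of radius $R=\log^\gamma(1/\varepsilon)$ for a fixed $\gamma\ge1$. For weights summing to one, define
$$\mathrm{MMD}(w)=\Big\|\sum_iw_i\varphi(x_i)\Big\|,\qquad \mathrm{MMD}_{\rm OPT}=\min_{w\ge0}\mathrm{MMD}(w),\qquad \Delta\mathrm{MMD}(w)=\mathrm{MMD}(w)-\mathrm{MMD}_{\rm OPT}.$$
A coreset is *constant-preserving* if its weights sum to one and *simplex-weighted* if they are also nonnegative. It is *equal-weighted* of size $m$ if they are moreover multiples of $1/m$.

### 2.1 Kernel assumptions

Our running examples are Stein kernels with score $s=\nabla\log p$ and base kernel
$$k(x,y)=\kappa(|x-y|^2)=\int e^{i\xi\cdot(x-y)}\rho(\xi)\,d\xi.$$
Here $\kappa(t)=e^{-t/2\sigma^2}$ (Gaussian) or $\kappa(t)=(1+t/\sigma^2)^{-1/2}$ (IMQ). Up to isometry,
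$$\varphi(x)=(s(x)+i\xi)\,e^{i\xi\cdot x}\in L^2(\rho;\mathbb C^d).\tag{1}$$

**Assumption 1 ($\ell$-analytic kernel).** We have $\varphi=\Psi\circ\iota$, where $\iota:\mathbb R^d\to\mathbb R^\ell$ grows polynomially and $\Psi$ extends holomorphically, with polynomial growth, to a tube $\{|\operatorname{Im}z|<b\}\subset\mathbb C^\ell$.

Both spectral densities have an exponential moment. So (1) is $d$-analytic whenever the score extends to a tube with polynomial growth, as it does for Gaussian targets and for logistic regression with a Gaussian prior. With $\iota(x)=(x,s(x))$, it is $2d$-analytic for every polynomially growing score, however rough.

Rescale $\iota$ affinely to a map $u$ from the input ball into $(0,1)^\ell$. Truncating the Chebyshev expansion of $\Psi$ gives a polynomial map $\psi$ of degree $N$, with values in a subspace of dimension $D$, such that on this ball
$$\|\varphi(x)-\psi(u(x))\|\le\varepsilon^3,\qquad N,\ D,\ \sup\|\psi\|=\widetilde O(1).\tag{2}$$

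### 2.2 The streaming model

A $q$-pass algorithm knows $k_{\mathbb P}$, $n$ and $\varepsilon$. It reads the input $q$ times in the same order and outputs input points with weights. It uses $S$ bits if it has at most $2^S$ states between consecutive points. Computation and random bits are free.

Our algorithms remember only input points and counters. Our hard inputs use an alphabet of size $\operatorname{poly}(1/\varepsilon)$, on which a stored point costs $O(\log(1/\varepsilon))$ bits, so the upper and lower bounds are comparable.

## 3 Multi-Pass Debiased Compression

We work with the dual of the reweighting problem. Scale $\psi$ so that $\|\psi\|\le1$, and put $a_i=(\psi(u(x_i)),-1)\in\mathbb R^{D+1}$. Write $\theta=(f,\tau)$ and define
$$K_0=\{|f|\le1,\ |\tau|\le1\},\qquad \mathcal F(\mathcal C)=\{\theta\in K_0:\langle\theta,a_i\rangle\ge0\ \text{ for all } i\in\mathcal C\}.$$
By the minimax theorem, $V(\mathcal C)=\max_{\mathcal F(\mathcal C)}\tau$ is the distance from the origin to the convex hull of the features indexed by $\mathcal C$.

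Each pass approximates every constraint to a fixed *relative* accuracy, measured in a seminorm adapted to the dual vectors that remain plausible. These seminorms become very ill-conditioned. The normalized constraints nevertheless always form an $\ell$-dimensional semialgebraic set of low degree, which keeps the cost of each pass the same.

> **Algorithm 1: Rescaled Hull Sketching**
>
> **Input:** passes $q$, factor $\lambda\le1/3$. Start with $\mathcal C_0=\emptyset$.
>
> **For** $r=0,\dots,q-1$:
> 1. Set $\|a\|_*=\max_{\theta\in K_r}|\langle\theta,a\rangle|$.
> 2. Make one pass. Form $\mathcal C_{r+1}$ by adding to $\mathcal C_r$ the points kept by Lem. 2 (App. A) at tolerance $\lambda/(3D+6)$.
> 3. Set $K_{r+1}=K_r\cap\mathcal F(\mathcal C_{r+1})\cap\{\tau\ge V(\mathcal C_{r+1})-2\lambda(3\lambda)^r\}$.
>
> **Return** optimal simplex weights on $\mathcal C_q$.

The following guarantee is proved in App. A.

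**Theorem 1 (Multi-pass guarantee).** *Under Assum. 1, for $1\le q\le\log(1/\varepsilon)$, a deterministic $q$-pass algorithm storing $\widetilde O(\varepsilon^{-\ell/2q})$ points attains $\Delta\mathrm{MMD}\le\varepsilon$. It can return a simplex-weighted coreset of size $\widetilde O(1)$ or an equal-weighted coreset of size $\widetilde O(1/\varepsilon)$.*

With negative weights the problem is much easier. The approximate linear dependence test of Engel et al. (2004) already suffices.

**Proposition 1 (Signed weights need one pass).** *Under Assum. 1, one pass storing $\widetilde O(1)$ points yields a constant-preserving coreset with $\Delta\mathrm{MMD}\le\varepsilon$.*

## 4 Memory Lower Bounds

### 4.1 General inputs

Our main result, proved in App. B, places no restriction on the size of the output.

**Theorem 2 (Multi-pass lower bound).** *Let the score be smooth and unbounded, with bounded first and second derivatives. Fix $q\ge1$ and $\beta<1$. Suppose that on every input a $q$-pass algorithm with $S$ bits returns, with probability at least $1-\beta$, a simplex-weighted coreset with $\Delta\mathrm{MMD}\le\varepsilon$.*

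*(a) For the Gaussian base kernel, $S=\Omega\big(\min(n,\varepsilon^{-d/2})^{1/q}\big)$.*

*(b) For the IMQ base kernel and $d\ge2$, $S=\Omega\big(\min(n,\varepsilon^{-(d-1)/2})^{1/q}\big)$.*

*(c) For $\mathbb P=\mathcal N(0,I_d)$, either base kernel, and $q<d$, $S=\Omega\big(\min(n,\varepsilon^{-(d-q)/(3q-1)})\big)$.*

*If $\beta$ is below a constant depending on $d$, $q$ and the kernel, the same bounds hold when the input arrives in uniformly random order.*

For $d$-analytic kernels, part (a) matches Thm. 1 (or storing the whole input) whenever $n\ge\varepsilon^{-d/2}$ or $q=1$.

The proof plants $q+1$ small clusters of points. The point selected in one cluster shifts the best location in the next, so optimal reweighting follows a chain of pointers. Each link is finer than the last by a factor $\delta$ and has $\delta^{-d}$ alternatives. Missing the final link costs $\delta^{2q}$.

**Corollary 1 ($\Theta(d)$ passes).** *Let $\mathbb P=\mathcal N(0,I_d)$, with either base kernel. To guarantee $\Delta\mathrm{MMD}=\widetilde O(n^{-1/2})$ with equal or simplex weights, any algorithm with $q\le d/7$ passes needs $\Omega(n)$ bits. With $\lceil d/2\rceil$ passes, $\widetilde O(\sqrt n)$ stored points suffice.*

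Indeed, $q\le d/7$ gives $(d-q)/(3q-1)>2$ in Thm. 2(c), and the second claim is Thm. 1.

### 4.2 Inputs that can be debiased

The inputs behind Thm. 2 have $\mathrm{MMD}_{\rm OPT}$ bounded away from zero. One might hope that the difficulty disappears when accurate debiasing is possible. In one pass, this only halves the general exponent $d/2$, as we prove in App. C.

**Theorem 3 (One-pass exponent for debiasable inputs).** *Let $\mathbb P=\mathcal N(0,I_d)$ with the IMQ base kernel, and let $\varepsilon=n^{-a}$ for a fixed $a>0$.*

*(a) One pass storing $\widetilde O(\varepsilon^{-d/4})$ points yields a simplex-weighted coreset with $\mathrm{MMD}\le\varepsilon^{1-o(1)}$ whenever $\mathrm{MMD}_{\rm OPT}\le\varepsilon$.*

*(b) Fix $\eta\in(0,1/4)$. Suppose a one-pass algorithm always returns a simplex-weighted coreset of its input, and attains $\mathrm{MMD}\le\varepsilon^{1-\eta}$ with probability at least $2/3$ whenever $\mathrm{MMD}_{\rm OPT}\le\varepsilon$. Then it uses $\Omega(\min(n,\varepsilon^{-d/4+d\eta}))$ bits.*

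**Example 1.** Let $d\ge9$, and suppose the input can be reweighted to the i.i.d. error $n^{-1/2}$. Stein Kernel Thinning recovers this accuracy, up to logarithmic factors, with $\sqrt n$ points. No one-pass method with nonnegative weights and $o(n)$ bits can guarantee the same.

## 5 Conclusions and Future Work

Offline, the three kinds of weights reach comparable accuracy in comparable time. In a stream they separate. Signed weights need polylogarithmic memory, while nonnegative weights need $\varepsilon^{-\Theta(d/q)}$ on long streams.

Several gaps remain. For the IMQ base kernel, our multi-pass bounds differ by one dimension. For $q\ge2$ and $n<\varepsilon^{-d/2}$, the exact exponent is open, as is the multi-pass analogue of Thm. 3. We have not optimized running time. Finally, our lower bounds concern worst-case input sets and do not apply to a fixed, rapidly mixing Markov chain.

## A Analysis of the Algorithms

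### A.1 One-pass sketches

The first lemma applies the construction of Bronshteyn and Ivanov (1975), in the nearest-point form of Chan (2006), to a paraboloid.

**Lemma 1 (Second-order sketch).** *For $\eta\in(0,1)$, one pass over points $s_i\in[0,1]^\ell$ can keep $O(\eta^{-\ell/2})$ of them so that, for each $i$, some random kept point $U$ satisfies $|\mathbb EU-s_i|+\mathbb E|U-s_i|^2\le\eta$.*

By Taylor's theorem, then, $|\mathbb EG(U)-G(s_i)|\le C\eta\|G\|_{C^2}$ for every $C^2$ function $G$.

*Proof.* Lift $s$ to $(s,|s|^2)$, which lies in the ball of radius $L=\ell+1$ in $\mathbb R^{\ell+1}$. Take a $\delta$-net of size $O(\delta^{-\ell})$ on the sphere of radius $3L$, and keep the lifted input nearest to each net point.

Given a unit vector $v$, let $y$ maximize $\langle v,\cdot\rangle$ over the lifted inputs. The ray $y+tv$ meets the sphere at some $t\ge2L$. Let $z$ be a net point within $\delta$ of this intersection, and let $y'$ be the point kept for $z$. Then
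$$\langle v,y-y'\rangle\le|z-y'|-\langle v,z-y\rangle\le|z-y|-\langle v,z-y\rangle\le\delta^2 .$$
So each lifted input is within $\delta^2$ of the convex hull of the kept points. Now use $\mathbb E|U-s|^2=(\mathbb E|U|^2-|s|^2)-2s\cdot(\mathbb EU-s)$ and take $\delta^2=c\eta$. ∎

We use the following quantitative form of the Yomdin–Gromov lemma (see also Binyamini and Novikov, 2019).

**Fact 1** (Novikov and Zack, 2023, Thm. 1.11, semialgebraic case). *Let $X\subset(0,1)^\ell$ and $G_1,\dots,G_m:X\to(0,1)$ be semialgebraic, with $X$ and each graph defined by polynomials whose degrees sum to at most $\beta$. Then $X$ is the union of the images of $\operatorname{poly}_\ell(\beta,m)$ maps $h$, defined on open unit cubes of dimension at most $\ell$, such that each $G_j\circ h$ is $C^2$ with partial derivatives of order at most two bounded by $2$.*

**Lemma 2 (Scale-free sketch).** *Let $a:(0,1)^\ell\to\mathbb R^{D+1}$ be polynomial of degree at most $N$, and let $\|\cdot\|_*$ be any seminorm. For a tolerance $\eta\in(0,1)$, one pass can keep $\operatorname{poly}_\ell(N,D)\,\eta^{-\ell/2}$ inputs so that, for every input $u$, the cone generated by the kept vectors contains some $b$ with $\|b-a(u)\|_*\le\eta\|a(u)\|_*$.*

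*Proof.* John's theorem gives a linear map $T$ with $|Ta|\le\|a\|_*\le\sqrt{D+1}\,|Ta|$. If $Ta(u)=0$, take $b=0$.

On $X=\{Ta\ne0\}$, put $G=Ta/|Ta|$. The graph of $G_j$ is given by $|Ta|^2>0$, $y^2|Ta|^2=(Ta)_j^2$ and $y\,(Ta)_j\ge0$. These conditions have degree $O(N)$ whatever $T$ is. Apply Fact 1 to the functions $(G_j+2)/4$.

Assign each input a chart and a preimage in it, and run Lem. 1 in each chart at tolerance $c\eta/(D+1)$. For each input $u$, this gives a random kept input $U$ with $|\mathbb EG(U)-G(u)|\le\eta/\sqrt{D+1}$. Take $b=|Ta(u)|\,\mathbb E[a(U)/|Ta(U)|]$. ∎

### A.2 Proof of Thm. 1: Multi-pass guarantee

Put $V^*=V([n])$, $A=3(D+2)$ and $g_r=2(3\lambda)^r$. Call the elements of $\mathcal F([n])$ feasible. We show by induction that there is a feasible $\theta_r$, unknown to the algorithm, such that:

1. $K_r$ contains every $\theta\in\mathcal F(\mathcal C_r)$ with $\tau(\theta)\ge V^*$.
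2. $\tau(\theta_r)\ge V^*-g_r$.
3. $|\langle\theta,a_i\rangle|\le A\langle\theta_r,a_i\rangle$ for all $\theta\in K_r$ and all $i$.

For $r=0$, take $\theta_0=(0,-1)$. Now assume the claims for $r$, and write $b_i=\lambda\langle\theta_r,a_i\rangle\ge0$. By Lem. 2 and claim 3,
$$\langle\theta,a_i\rangle\ge-\tfrac\lambda A\|a_i\|_*\ge-b_i\qquad\text{for all }\theta\in K_r\cap\mathcal F(\mathcal C_{r+1})\text{ and all }i.\tag{3}$$
So $(\theta+\lambda\theta_r)/(1+\lambda)$ is feasible for such $\theta$. Apply this to a maximizer of $\tau$ over $\mathcal F(\mathcal C_{r+1})$, which lies in $K_r$ by claim 1. With claim 2, we obtain
$$V^*\le V(\mathcal C_{r+1})\le V^*+\lambda g_r.\tag{4}$$
This gives claim 1 for $r+1$.

Let $\bar\theta$ be the centroid of $K_{r+1}$ within its affine hull, and set $\theta_{r+1}=(\bar\theta+2\lambda\theta_r)/(1+2\lambda)$. This point is feasible by (3). Since $\tau(\bar\theta)\ge V^*-\lambda g_r$, we have $\tau(\theta_{r+1})\ge V^*-3\lambda g_r$, which is claim 2.

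A nonnegative affine function on a convex body of dimension at most $D+1$ is bounded by $D+2$ times its value at the centroid. By (3), this applies to $\langle\cdot,a_i\rangle+b_i$ on $K_{r+1}$. Hence for $\theta\in K_{r+1}$,
$$-b_i\le\langle\theta,a_i\rangle\le(D+2)(\langle\bar\theta,a_i\rangle+b_i).$$
Both bounds have absolute value at most $(D+2)(\langle\bar\theta,a_i\rangle+2b_i)\le A\langle\theta_{r+1},a_i\rangle$. This is claim 3.

By (4), $V(\mathcal C_q)\le V^*+(3\lambda)^q$. Choose $(3\lambda)^q=\varepsilon/\operatorname{polylog}(1/\varepsilon)$. Undoing the scaling and using (2) gives $\Delta\mathrm{MMD}\le\varepsilon/2$. Each pass stores $\widetilde O(\varepsilon^{-\ell/2q})$ points, and each $K_r$ can be recomputed from the stored points.

By Carathéodory's theorem, $D+1$ points suffice for the output. Rounding their weights to multiples of $1/m$ changes the MMD by $\widetilde O(1/m)$, which gives the equal-weighted coreset. ∎

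### A.3 Proof of Prop. 1: Signed weights need one pass

Keep $x_1$. Afterwards, keep a point if its feature is farther than $\varepsilon$ from the affine hull of the kept features. Every convex combination of input features is within $\varepsilon$ of the final hull, so the best constant-preserving weights have $\Delta\mathrm{MMD}\le\varepsilon$.

Suppose $2D+1$ points are kept, and consider the $2D$ differences between their features and $\varphi(x_1)$. By Gram–Schmidt, the product of the singular values of this system exceeds $\varepsilon^{2D}$. By (2), all the singular values are $\widetilde O(1)$, and $D$ of them are $\widetilde O(\varepsilon^3)$. The product is therefore at most $\widetilde O(\varepsilon^3)^D$, a contradiction. ∎

## B Proof of Thm. 2: Multi-pass lower bound

### B.1 Pointer chasing

We need a version of the pointer-chasing bound in which an address may depend on the entire path. The argument is standard round elimination (Nisan and Wigderson, 1993; Yehudayoff, 2020).

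**Lemma 3 (Pointer chasing).** *Let $|\mathcal V|=t$, let $I_0,\dots,I_q$ be finite sets, and let $c_0\in I_0$. For $j\ge1$, let $c_j:\mathcal V^j\to I_j$ be injective in its last argument. Player $j$ holds a table $X_j\in\mathcal V^{I_j}$, and all entries are independent and uniform. Put $v_j=X_j[c_j(v_0,\dots,v_{j-1})]$.*

*In each of $q$ rounds, the players write on a board in the order $q,\dots,0$, using fixed-length messages of $B$ bits in total. Then $v_q$ can be guessed from the board with probability at most $1/t+q\sqrt{B/t}$.*

*Proof.* Fix the protocol's coins. Let $Z_r$ consist of the board after $r$ rounds together with $v_{<r}$. Let $e_r$ be the expected total variation distance from uniform of the law of $v_r$ given $Z_r$. Then $e_0=0$.

Let $W$ consist of $Z_r$ and the messages of players $q,\dots,r+1$ in round $r+1$. Each value of $Z_r$, $W$ or $Z_{r+1}$ defines a product set of tables. Passing from $Z_r$ to $W$ constrains only $X_{r+1},\dots,X_q$, and passing from $W$ to $Z_{r+1}$ constrains only $X_0,\dots,X_r$. So $v_r$ has the same law given $W$ as given $Z_r$, and $X_{r+1}$ has the same law given $Z_{r+1}$ as given $W$.

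Let $e(W,v)$ be the distance from uniform of $X_{r+1}[c_{r+1}(v_{<r},v)]$ given $W$. Then
$$e_{r+1}=\mathbb E\,e(W,v_r)\le e_r+\frac1t\sum_v\mathbb E\,e(W,v).$$
Given $v_{<r}$, these $t$ entries are independent and uniform, and $W$ adds at most $B$ bits. Their mutual informations with $W$ therefore sum to at most $B$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{B/t}$. Thus $e_q\le q\sqrt{B/t}$. ∎

### B.2 Relays

Take a finite set $Y$ of *anchors* and $q+1$ *stations*. A station is a smooth injective map $z_j$ from a neighborhood of $0\in\mathbb R^\ell$ into $\mathbb R^d$. For $u=(u_0,\dots,u_q)$, put $Z(u)=Y\cup\{z_j(u_j)\}_j$ and
$$\Phi(u)=\min_{w\in\mathbb R^{Z(u)}}\ \frac12\Big\|\sum_zw_z\varphi(z)\Big\|^2-\sum_zw_z.$$
Let $w$ be the minimizer, with weight $w_j$ at station $j$, and let $f^u=\sum_zw_z\varphi(z)$. Then $\langle f^u,\varphi(z)\rangle=1$ on $Z(u)$, and $\|f^u\|^2=\sum_zw_z$. Write $F_j^u(v)=\langle f^u,\varphi(z_j(v))\rangle$. We require:

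**(R1)** At $u=0$, the $|Y|+q+1$ features are linearly independent and all weights are positive.

**(R2)** $\nabla F_j^0(0)=0$ and $\nabla^2F_j^0(0)\succ0$ for all $j$.

Let $\Pi$ be the projection onto the orthogonal complement of the features of $Z(0)$, and let $J_j$ be the derivative of $\varphi\circ z_j$ at $0$. The envelope theorem and a Schur complement give
$$\nabla_j\Phi(u)=w_j\nabla F^u_j(u_j),\qquad \Gamma_{ij}:=\nabla_i\nabla_j\Phi(0)=\mathbb 1_{i=j}\,w_j\nabla^2F_j^0(0)+w_iw_j\,J_i^*\Pi J_j.\tag{5}$$
In particular, $\nabla\Phi(0)=0$ and $\Gamma\succ0$.

For small $u_{<j}$, let $m_j(u_{<j})$ be the $j$th block of the local minimizer of $\Phi$ over $u_j,\dots,u_q$. Thus $m_0=0$. The *innovations* $\nu_j=u_j-m_j(u_{<j})$ form smooth local coordinates. When $\nu_j=\dots=\nu_q=0$, the point $u$ is that minimizer. Hence
$$|\nabla_j\Phi(u)|\le C\sum_{i\ge j}|\nu_i|.\tag{6}$$

The configuration is an *$\ell$-dimensional relay* if (R1), (R2) and the following condition hold.

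**(R3)** $\partial m_j/\partial u_{j-1}$ is invertible at $0$ for $1\le j\le q$.

A relay is *forgetful* if $\Phi$ is even and $\Gamma^{-1}$ is block tridiagonal. The linear part of $\nu\mapsto u$ is the unit lower triangular block Cholesky factor $\mathsf L$ of $\Gamma^{-1}$, which in this case is block bidiagonal. Evenness removes the quadratic terms, so
$$m_j=\mathsf L_{j,j-1}\nu_{j-1}+O(|\nu|^3).\tag{7}$$

### B.3 From relays to memory bounds

**Proposition 2.** *If $k_{\mathbb P}$ has an $\ell$-dimensional relay with $q+1$ stations, the algorithms of Thm. 2 need $\Omega(\min(n,\varepsilon^{-\ell/2})^{1/q})$ bits. If the relay is forgetful, they need $\Omega(\min(n,\varepsilon^{-\ell/(3q-1)}))$ bits.*

*Proof.* **Step 1. Build the instance.** Choose a small constant $\alpha\le1/4$, then a large constant $A$. Let $r_0$ be at most a small constant, and put $r_j=r_0\delta^j$ for a small $\delta$. Let $\mathcal V$ be the set of points of $A\delta\mathbb Z^\ell$ in the unit ball, so that $t=|\mathcal V|\asymp\delta^{-\ell}$.

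For $j\ge1$, take a translate of the grid $r_j\mathbb Z^\ell$. A sequence $v_0,\dots,v_q\in\mathcal V$ defines a *path* by
$$c_0=0,\qquad u_j=c_j+\alpha r_jv_j,\qquad c_j=\text{the level-}j\text{ grid point nearest to }m_j(u_{<j}).$$
Every path has $|\nu_j|\le Cr_j$ and so stays within $O(r_0)$ of the origin. By (R3), changing only $v_{j-1}$ moves $m_j$ by at least $c\alpha Ar_j>\sqrt\ell\,r_j$. So $c_j$ is injective in its last argument.

Call a path *clean* if $\|c_j-m_j\|_\infty\le\alpha r_j$ for all $j$. Under independent uniform translates, each sequence is clean with probability $\pi_0=(2\alpha)^{\ell q}$. Fix translates for which at least this fraction of sequences is clean. Let $I_j$ be the set of values taken by $c_j$.

Player $j$ contributes the points $z_j(c+\alpha r_jX_j[c])$ for $c\in I_j$. The stream lists the anchors, enough copies of $z_0(r_0e_1)$ to reach length $n$, and then the points of players $q,\dots,0$. The tables determine a path with independent uniform $v_j$.

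**Step 2. A good coreset reveals a clean path.** On a clean path, $|\nu_j|\le C\alpha r_j$. So (5) and (6) give $|\nabla F_j^u(u_j)|\le C\alpha r_j$, with $C$ independent of $\alpha$.

Any other input $z_j(v)$ at station $j$ has $|v-u_j|\ge r_j/2$. By (R2), $F_j^u$ is uniformly strongly convex near zero. For small $\alpha$, therefore,
$$F_j^u(v)\ge1-C\alpha r_j|v-u_j|+c|v-u_j|^2\ge1+c'r_q^2.$$
Thus $\langle f^u,\varphi\rangle$ equals $1$ on $Z(u)$ and is at least $1+c'r_q^2$ on all other inputs. The weights $w$ remain positive near zero, so the optimal embedding is $\mu^*=f^u/\|f^u\|^2$.

Let $\mu$ be the embedding of a simplex-weighted coreset with $\|\mu\|\le\|\mu^*\|+\varepsilon$. Then $\langle f^u,\mu\rangle\le1+C\varepsilon$, so its weight outside $Z(u)$ is $O(\varepsilon/r_q^2)$. Also $\|\mu-\mu^*\|^2\le\|\mu\|^2-\|\mu^*\|^2=O(\varepsilon)$. By linear independence, its weight on $z_q(u_q)$ is within $O(\sqrt\varepsilon+\varepsilon/r_q^2)$ of $w_q/\|f^u\|^2$, which is bounded below.

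If $\varepsilon\le cr_q^2$, then $z_q(u_q)$ is the heaviest output point at station $q$. This point determines $v_q$.

**Step 3. Count.** The players simulate the algorithm by posting its state, using $B=q(q+1)S$ bits. They guess $v_q$ with probability at least $(1-\beta)\pi_0$. Once $t$ exceeds a constant, Lem. 3 gives $S=\Omega(t)$.

In general, take $r_0$ constant. Since $|I_j|\le t^j$, we need only $n\ge Ct^q$ and $\varepsilon\le c\delta^{2q}$. This gives the first bound.

For a forgetful relay, take $r_0=c\delta^{(q-1)/2}$, so that $r_0^3\le r_{q-1}$. By (7), $|c_j|\le Cr_{j-1}$, and hence $|I_j|=O(t)$. Now we need only $n\ge Ct$ and $\varepsilon\le c\delta^{3q-1}$. This gives the second bound.

**Step 4. Random order.** We use a public random allocation, as in Chakrabarti et al. (2008). Shuffle the $n$ slots publicly, and assign $q+1$ consecutive, nearly equal blocks of positions to players $q,\dots,0$. Slot $(j,c)$ uses $X_j[c]$ if it lands in player $j$'s block, and a public uniform symbol otherwise. The result is an instance in uniformly random order, which the players can still simulate.

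With probability at least $\pi_1=\pi_0(2q+2)^{-q-1}$, the path of $X$ is clean and all its slots land in their owners' blocks. It is then also the path of the instance. The guess succeeds with probability at least $\pi_1-\beta$, so the bounds hold for $\beta\le\pi_1/2$. ∎

### B.4 Constructing relays

We begin with three observations.

*Stability.* Perturb the kernel slightly near the anchors and stations, together with its derivatives of order at most two in each argument. Since $\Gamma\succ0$, the perturbed $\Phi$ has a nearby critical point, where $\nabla F_j=0$ by (5). Recenter the stations there. The remaining conditions are open, so (R1)–(R2) persist, and so does (R3) if it held.

*Far field.* Choose $x_l$ with $|s(x_l)|\to\infty$ and $s(x_l)/|s(x_l)|\to v$. By (1), the maps $y\mapsto e^{-i\xi\cdot x_l}\varphi(x_l+y)/|s(x_l)|$ converge locally in $C^2$ to $v\,e^{i\xi\cdot y}$. This limit is a feature map of the base kernel. By stability, every relay for $k$ yields a relay for $k_{\mathbb P}$.

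*Ordering.* Suppose each block $\Gamma_{ij}$ is a nonzero multiple of the identity. Then the stations can be ordered to satisfy (R3). Indeed, having chosen stations $0,\dots,j-1$, let $T$ be the remaining set. The derivative of the minimizing $u_T$ with respect to $u_{j-1}$ is $-\Gamma_{TT}^{-1}\Gamma_{T,j-1}\ne0$. Choose as station $j$ any index at which it has a nonzero block.

**Part (a).** Rescale so that $\sigma=1$, and first let $d=1$. On the points $0,\pm\sqrt{2\log2}$, the weights are $1/9$ at the center and $8/9$ at each end. The resulting function $f$ has $f'(0)=0$ and $f''(0)=(16\log2-9)/9>0$.

Place $q+1$ copies far apart. By stability, we obtain a set $Z\subset\mathbb R$ satisfying (R1)–(R2), with stations at $\zeta_0,\dots,\zeta_q\in Z$.

Let $\phi$ be the one-dimensional feature map, and put $h_i(x)=\langle\Pi\phi'(\zeta_i),\phi(x)\rangle$. Then $e^{x^2/2}h_i(x)$ is a nontrivial combination of $xe^{\zeta_ix}$ and the functions $e^{\zeta x}$ for $\zeta\in Z$. By Rolle's theorem, it has at most $|Z|$ real zeros counted with multiplicity. It vanishes on $Z$, so $h_i'(\zeta_j)\ne0$.

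In $\mathbb R^d$, use the grid $Z^d$, with stations $z_j(v)=(\zeta_j,\dots,\zeta_j)+v$ and the other grid points as anchors. The weights and the function $f$ are tensor products, so (R1) holds, and (R2) holds with scalar Hessians. Moreover,
$$J_i^*\Pi J_j=h_i'(\zeta_j)\,\kappa((\zeta_i-\zeta_j)^2)^{d-1}I_d\ne0.$$
Ordering gives a $d$-dimensional relay.

**Part (b).** Place $q+1$ points $\zeta_je_1$ on the first axis, with no anchors, so that all weights are positive and $\partial_1f(\zeta_je_1)\ne0$. Any two points have this property. It is preserved when we add a point far to the right. Indeed, the old weights and derivatives barely change, the new weight is close to one, and the new derivative is negative because $\kappa'<0$.

Use the stations $z_j(v)=(\zeta_j+\lambda_j|v|^2,v)$ for $v\in\mathbb R^{d-1}$. Taking $\lambda_j\partial_1f(\zeta_je_1)$ large and positive gives (R2), with scalar Hessians. By symmetry, $\Pi J_j=J_j$ and $J_i^*J_j=-2\kappa'((\zeta_i-\zeta_j)^2)I_{d-1}\ne0$. Ordering gives a $(d-1)$-dimensional relay.

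**Part (c).** We have $\kappa'/\kappa'(0)=\kappa^b$, with $b=1$ for the Gaussian and $b=3$ for the IMQ. For $\vartheta<1$ and $0\le i,j\le q$, let $D_{ij}=\kappa^{-1}(\vartheta^{|i-j|})$.

As $\vartheta\to1$, the ratio $D_{ij}/(1-\vartheta)$ tends to a positive multiple of $|i-j|$. The numbers $|i-j|$ are the squared distances between the affinely independent points $e_1+\dots+e_j$. Squared distances of such configurations form an open cone, which parametrizes them smoothly through the Cholesky factor of the Gram matrix.

So we can fix $\vartheta$ and affinely independent $y_0,\dots,y_q\in\mathbb R^q\times\{0\}$ with $k(y_i,y_j)=\vartheta^{|i-j|}$. Their weights are $(1,1-\vartheta,\dots,1-\vartheta,1)/(1+\vartheta)$, all positive. By affine independence,
$$\nabla f(y_j)=2\sum_iw_i\kappa'(D_{ij})(y_j-y_i)\ne0.$$

Now consider $k_L(y,y')=L^{-2}k_{\mathbb P}(y-Le_1,y'-Le_1)$. It converges to $k$ locally with all derivatives as $L\to\infty$. It is also invariant under simultaneous orthogonal transformations of the last $d-q$ coordinates. Hence the feature derivatives in those directions are orthogonal to the features of the $y_j$, and their inner products are scalar matrices $c_{ij}I_{d-q}$.

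As $L\to\infty$, the map from $(D_{ij})_{i<j}$ to $(c_{ij}/\sqrt{c_{ii}c_{jj}})_{i<j}$ converges in $C^1$ to the local diffeomorphism $(\kappa(D_{ij})^b)_{i<j}$. For small $\omega>0$ and large $L$, we can therefore move the $y_j$ slightly within $\mathbb R^q\times\{0\}$ so that
$$c_{ij}=(1+\omega)\sqrt{c_{ii}c_{jj}}\;\vartheta^{b|i-j|}\qquad(i\ne j).$$
For $k_L$, the weights remain positive and the gradients $\nabla f(y_j)\in\mathbb R^q\times\{0\}$ remain nonzero.

Use the stations $z_j(v)=y_j+\lambda_j|v|^2\nabla f(y_j)+(0,v)$ for $v\in\mathbb R^{d-q}$. Choose $\lambda_j$ so that $\nabla^2F_j^0(0)=\omega w_jc_{jj}I$. By (5),
$$\Gamma_{ij}=(1+\omega)\,w_iw_j\sqrt{c_{ii}c_{jj}}\;\vartheta^{b|i-j|}I_{d-q}\qquad\text{for all }i,j.$$
The inverse of this matrix is block tridiagonal, with invertible blocks next to the diagonal. This gives (R3), since $\partial m_j/\partial u_{j-1}=\mathsf L_{j,j-1}$. Reflection symmetry makes $\Phi$ even. So we have a forgetful relay of dimension $d-q$.

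Applying Prop. 2 to these three relays proves Thm. 2. ∎

## C Proof of Thm. 3: One-pass exponent for debiasable inputs

The IMQ spectral density is integrable and radially decreasing, and $\rho(\xi)\asymp|\xi|^{-d/2}e^{-\sigma|\xi|}$ for $|\xi|\ge1$. For a probability measure $\mu$, we have $\mathrm{MMD}(\mu)=\sup_{\|g\|_k\le1}\mu(\nabla\cdot g-x\cdot g)$. Write $T_b=\{z\in\mathbb C^d:|\operatorname{Im}z|<b\}$.

**Lemma 4 (Analytic test functions).** *Let $b>\sigma/2$, and let $h$ be holomorphic on $T_b$ with $|h(z)|\le(1+|z|)^2$. Every probability measure $\mu$ on the ball of radius $R$ satisfies*
$$|\mu h-\mathbb Ph|\le C_bR^C\big(\mathrm{MMD}(\mu)+e^{-cR^2}\big).$$

*Proof.* With $Z\sim\mathbb P$, the usual Ornstein–Uhlenbeck solution
$$g(z)=-\int_0^\infty e^{-t}\,\mathbb E\nabla h\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big)\,dt$$
satisfies $\nabla\cdot g-x\cdot g=h-\mathbb Ph$. By Cauchy's estimates, $g$ is holomorphic with quadratic growth on every smaller tube.

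Let $W$ be the convolution of $p$ with the indicator of the ball of radius $2R$. Then $W$ is entire, and $|1-W|+|\nabla W|\le Ce^{-cR^2}$ on the support of $\mu$. Fix $b'\in(\sigma/2,b)$. On each slice $\operatorname{Im}z=y$ with $|y|\le b'$, the function $Wg$ has $L^1$ norm at most $C_bR^C$. Shifting the contour gives $|\widehat{Wg}(\xi)|\le C_bR^Ce^{-b'|\xi|}$. Therefore $\|Wg\|_k^2=c\int|\widehat{Wg}|^2/\rho\le C_bR^C$. Test $\mu$ against $Wg$. ∎

### C.1 Upper bound

Cover the input ball with $\widetilde O(1)$ unit cubes $Q$, and run Lem. 1 in each at tolerance $\sqrt\varepsilon$. This keeps $\widetilde O(\varepsilon^{-d/4})$ points. Let $\tau$ be their optimal simplex-weighted MMD, and let $\mu$ be the optimal reweighting of the full input.

Fix a small $\eta>0$, and write $x\lesssim y$ for $x\le C_\eta\varepsilon^{-O(\eta)}y$. It suffices to show that $\tau\lesssim\varepsilon$.

**Step 1. The dual witness.** By duality, there is a $g$ with $\|g\|_k\le1$ such that $f=\nabla\cdot g-x\cdot g$ is at least $\tau$ on the kept points. Remove from $g$ all frequencies above $C\log(1/\varepsilon)$. This changes $f$ by at most $\varepsilon$ on the input ball and preserves $\|g\|_k\le1$, so $|\mu f|\le\varepsilon$.

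By Cauchy–Schwarz in the Fourier domain, we now have $|f(z)|\lesssim1+|z|$ on $T_{\sigma/2+\eta}$. On $\mathbb R^d$, each derivative of $g$, and hence of $pf$, is bounded by a constant.

Put $A=\max(\sqrt\varepsilon,\sup p|f|)$. By the Landau–Kolmogorov inequality, the derivatives of $pf$ of order at most two are $O_\eta(A^{1-\eta})\lesssim A$.

**Step 2. The sketching error.** Let $M_Q$ be the $C^2$ norm of $f$ on $Q$, and let $p_Q=\max_Qp$. We always have $M_Q\lesssim1$. If $p_Q\ge\varepsilon$, then $p$ varies on $Q$ by a factor $\varepsilon^{-o(1)}$, so $M_Q\lesssim A/p_Q$.

The function $\chi_y(x)=e^{-|x-y|^2/\eta}$ extends to a bounded holomorphic function on the tube, and $\mathbb P\chi_y\lesssim p(y)+\varepsilon$. So Lem. 4 gives $\mu(Q)\lesssim p_Q+\varepsilon$. Hence $\sum_Q\mu(Q)M_Q\lesssim A$.

By Lem. 1, every input $x\in Q$ satisfies $f(x)\ge\tau-\varepsilon-C\sqrt\varepsilon M_Q$. Integrating against $\mu$ and using $|\mu f|\le\varepsilon$ gives
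$$\tau\lesssim\sqrt\varepsilon A,\qquad \mu|f|\lesssim\sqrt\varepsilon A.\tag{8}$$

**Step 3. The witness is small.** Suppose $A>\sqrt\varepsilon$, and choose $y$ with $p(y)|f(y)|=A$. Then $|y|^2=O(\log(1/\varepsilon))$.

By Step 1, $|pf|\ge A/2$ on a ball of radius $\gtrsim1$ around $y$. Hence $\mathbb P(f^2\chi_y)\gtrsim A^2/p(y)$. Also $|f|\chi_y\le A\chi_y/p\lesssim A/p(y)$ everywhere on $\mathbb R^d$. Applying Lem. 4 to $f^2\chi_y$ and then (8), we get
$$\frac{A^2}{p(y)}\lesssim\varepsilon+\frac A{p(y)}\,\mu|f|\lesssim\varepsilon+\sqrt\varepsilon\,\frac{A^2}{p(y)}.$$
For small $\eta$, the last term can be absorbed into the left side. So $A\lesssim\sqrt\varepsilon$, and (8) gives $\tau\lesssim\varepsilon$. ∎

### C.2 Lower bound

Let $\mathsf j(x)$ be the average of $\cos(\xi\cdot x)$ over $|\xi|\le1$, which is a multiple of $J_{d/2}(|x|)/|x|^{d/2}$. We use a quadrature formula of Ben Ghanem and Frappier.

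**Fact 2** (Cohn, 2002, Thm. 3.1, averaged over rotations). *There is a positive measure $\nu$ of polynomial growth, supported on $\{0\}\cup\{\mathsf j=0\}$, such that $\int F\,d\nu=\int F\,dx$ for every Schwartz function $F$ with spectrum in $\{|\xi|\le2\}$.*

**Step 1. A set that debiases together with its center.** For $|z|\le1$, let $\nu_z$ be $B^{-d}$ times the image of $\nu$ under $x\mapsto z+x/B$. This measure is exact for spectrum in $\{|\xi|\le2B\}$. By (1), the embedding of $p\,\nu_z$ is
$$\xi\mapsto\int\nabla_x\big(p(x)e^{i\xi\cdot x}\big)\,d\nu_z(x).$$
The integrand has Lebesgue integral zero, and its Fourier transform is a linear function times a Gaussian centered at $\xi$. Split it with a smooth cutoff between frequencies $2B-1$ and $2B$. The low part integrates to zero, and the high part contributes at most $C(B+|\xi|)^Ce^{-c(2B-|\xi|)_+^2}$.

Integrating the square against $\rho$ shows that the embedding has norm at most $B^Ce^{-\sigma B}$. The same splitting shows that $p\,\nu_z$ has mass $1+o(1)$.

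Choose $B$ so that $B^Ce^{-\sigma B}=\varepsilon/4$. Then $e^{-\sigma B}=\varepsilon^{1+o(1)}$. Restrict the measure to the ball of radius $R$, normalize it, and apply (2) and Carathéodory's theorem. We obtain a set $Y_z$ of $\widetilde O(1)$ zeros of $\mathsf j(B(\cdot-z))$ such that $Y_z\cup\{z\}$ has $\mathrm{MMD}_{\rm OPT}\le\varepsilon$.

**Step 2. Nearby points cannot replace the center.** Put $\delta=\varepsilon^{1/4-7\eta/8}$ and $t=\lfloor\min(n/4,\varepsilon^{-d/4+d\eta})\rfloor$. The ball of radius $1/(2B)$ contains a $\delta$-separated set $\mathcal A$ of $t+1$ points. For $z\in\mathcal A$, define
$$F(x)=(|x-z|^2-\delta^2)\,\mathsf j(B(x-z)).$$
This function vanishes on $Y_z$ and is nonnegative on $\mathcal A\setminus\{z\}$.

Its mean $\mathbb PF$ is the average of $(-\Delta_\xi-\delta^2)e^{-i\xi\cdot z-|\xi|^2/2}$ over $|\xi|\le B$. Extending the integral to $\mathbb R^d$ costs $O(B^Ce^{-B^2/2})$ and eliminates the Laplacian term. So $\mathbb PF\le-c\delta^2B^{-d}$.

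On $T_b$, we have $|F(x)|\le Ce^{bB}(1+|x|)^2$. Apply Lem. 4 with $b=\sigma(1+\eta)/2$. Every probability measure $\mu$ on $Y_z\cup(\mathcal A\setminus\{z\})$ then satisfies
$$\mathrm{MMD}(\mu)\ge\delta^2\varepsilon^{(1+\eta)/2+o(1)}=\varepsilon^{1-5\eta/4+o(1)}>\varepsilon^{1-\eta}.$$

**Step 3. Reduce from indexing.** Reserve one point of $\mathcal A$ for padding. Alice holds a subset of the other $t$ points, and Bob holds one such point $z$. Alice streams her subset, padded to length $\lceil n/2\rceil$, and sends the memory state. Bob streams $Y_z$, with repetitions, to reach length $n$.

If Alice's set omits $z$, then the output cannot contain $z$. If her set contains $z$, then $\mathrm{MMD}_{\rm OPT}\le\varepsilon$ by Step 1. By Step 2, the output then contains $z$ with probability at least $2/3$. So Bob decides membership from a single message, which requires $\Omega(t)$ bits (Kremer et al., 1999). ∎
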